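\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\VI}{\mathcal{V}_{\mathbf{I}}}
\newcommand{\PO}{\mathcal{P}_mO}
\newcommand{\PSP}{\mathcal{P}_mSP}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\title{Slices of Cumulant Tensors in Partitioned Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

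\begin{document}

\begin{abstract}
Partitioned Independent Component Analysis (PICA) seeks to unmix sources that are independent only across groups. Garrote-L\'opez and Stephenson showed that a generic block diagonal cumulant tensor identifies the mixing matrix up to block-orthogonal transformations, provided that every block of this matrix is zero or has full rank. In this work, we give a short proof based on one matrix identity and one explicit tensor. It treats all block sizes and all orders $r\geq 3$ at once, and it shows that the rank hypothesis is unnecessary. We use the same identity to study when genericity can be replaced by the non-vanishing of the blocks of the tensor.
\end{abstract}

\maketitle

\section{Introduction}

Independent Component Analysis (ICA) recovers hidden signals from linear mixtures of them. By Comon's theorem \cite{comon}, independent sources of which at most one is Gaussian can be recovered up to order and scale. Cardoso \cite{cardoso} proposed to require independence only between groups of sources, and the uniqueness of such decompositions was studied by Theis \cite{theis} and by Gutch and Theis \cite{gutch}.

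To be precise, one observes $\yy=A\sss$, where $A\in\RR^{d\times d}$ is invertible and the hidden vector $\sss$ is centered with identity covariance. The covariance of $\yy$ determines $A$ up to an orthogonal factor $Q$. When $\sss$ consists of independent groups, its cumulant tensors are block diagonal. This leads to an algebraic question: which orthogonal matrices $Q$ keep a given block diagonal tensor block diagonal?

Mesters and Zwiernik \cite{MZ} answered this question for diagonal and for reflectionally invariant tensors, and further zero patterns are treated in \cite{RSZ}. The block diagonal case is the main result of Garrote-L\'opez and Stephenson \cite[Theorems 4.2 and 4.3]{GS}. For a generic tensor of order $r\geq3$, and among matrices whose blocks are zero or of full rank, only permutations of the groups and orthogonal maps within them remain. Their proof compares polynomial Hessian matrices, with separate cases for tall and wide blocks of $Q$. The wide case needs an additional argument, since it uses that such a block has no right kernel.

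Another route goes through the theory of higher degree forms. Harrison \cite{harrison} used the \emph{center} of a nondegenerate form to prove that its splitting into indecomposable summands is unique. Huang, Lu, Ye and Zhang \cite[Theorem 3.2]{HLYZ} showed that a generic form has trivial center, unless it is a binary cubic. One can derive the generic statement from these two theorems, except when $r=3$ and some group has two elements.

In this article, we give a direct proof, which needs no Hessians, no uniqueness theorem for decompositions, and no cases according to the sizes or the order. We show that, for each block $Q_{ij}$, the matrix $Q_{ij}^\top Q_{ij}$ commutes with the matrix slices of the $j$-th block of the tensor. Generically it must then be scalar, and the result follows. Our main result, Theorem \ref{thm:main}, contains \cite[Theorem 4.2]{GS} and removes its rank hypothesis. The statistical version \cite[Theorem 4.3]{GS} is deduced there from the generic theorem, but its wording asks only for non-zero blocks. We prove it in the generic form for all sizes, and exactly as worded for equal sizes. Example \ref{ex:swap} shows that this wording cannot hold for arbitrary sizes.

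Two of our ideas come from earlier work. Commuting matrices are a known tool for joint block diagonalization, see Maehara and Murota \cite{MM} and Cai and Liu \cite[Remark 2.2]{CL}, and the symmetric matrices commuting with all slices are the symmetric elements of Harrison's center. Proving genericity with a minor and an example follows \cite[Theorem 3.2]{HLYZ}. What we add is the identity of Lemma \ref{lem:key}, which lets us work in one block column at a time, and a single example that serves every size and order.

Section \ref{sec:cum} introduces slices and proves the genericity lemma. Section \ref{sec:pica} contains the main theorem, whose proof ends in Section \ref{sec:block}, followed by the non-generic and the reflectionally invariant cases. Section \ref{sec:ident} draws the consequences for the mixing matrix.

\section{Cumulant Tensors}\label{sec:cum}

In this section, we fix notation and describe the genericity condition that we will use. Throughout, $r\geq 3$.

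\subsection{Symmetric tensors and their slices}

We write $S^r(\RR^d)$ for the real symmetric tensors of order $r$ with indices in $[d]=\{1,\ldots,d\}$. A matrix $Q=(q_{ab})$ acts on them by
$$(Q\bullet T)_{a_1\ldots a_r}=\sum_{b_1,\ldots,b_r}q_{a_1b_1}\cdots q_{a_rb_r}T_{b_1\ldots b_r}.$$
The $r$-th cumulant $\kappa_r(\xx)$ of a random vector with finite $r$-th moments is such a tensor, and $\kappa_r(Q\xx)=Q\bullet\kappa_r(\xx)$. An entry of $\kappa_r(\xx)$ vanishes if its variables split into two independent groups.

For $\cc=(c_3,\ldots,c_r)$, the \emph{slice} $T[\cc]$ is the symmetric matrix with entries $T[\cc]_{ab}=T_{abc_3\ldots c_r}$. Put $q_{\bb\cc}=q_{b_3c_3}\cdots q_{b_rc_r}$. If $Q$ is orthogonal and $U=Q\bullet T$, then $T=Q^\top\bullet U$. In terms of slices this reads $T[\cc]=\sum_\bb q_{\bb\cc}\,Q^\top U[\bb]Q$, that is,
\begin{equation}\label{eq:slice}
Q\,T[\cc]\,Q^\top=\sum_{\bb}q_{\bb\cc}\,U[\bb].
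\end{equation}

\subsection{Generic tensors}

A property holds for a \emph{generic} element of a linear space if it holds outside the zero set of some non-zero polynomial.

\begin{defn}
A tensor $R\in S^r(\RR^k)$ is \emph{irreducible} if $R\neq0$ and only scalar matrices commute with all of its slices.
\end{defn}

\begin{lem}\label{lem:generic}
For every $k\geq1$, a generic tensor $R\in S^r(\RR^k)$ is irreducible.
\end{lem}

\begin{proof}
The equations $XR[\cc]=R[\cc]X$ form a linear system in the $k^2$ entries of $X$, and $X=\Id$ is a solution. Thus all solutions are scalar exactly when some minor of size $k^2-1$ of the system is non-zero. These minors are polynomials in $R$, so it suffices to find one irreducible tensor.

Let $R_{aa1\ldots1}=a$ for $a\in[k]$, and let all entries not obtained from these by symmetry be zero. Then $R[1,\ldots,1]=\operatorname{diag}(1,2,\ldots,k)$, so a solution $X$ is diagonal. The slice $R[a,1,\ldots,1]$ has the non-zero entry $a$ in position $(1,a)$, so commuting with it forces $X_{aa}=X_{11}$. Hence $X$ is scalar.
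\end{proof}

\section{Partitioned Independent Component Analysis}\label{sec:pica}

In this section, we determine the orthogonal matrices that keep a tensor block diagonal.

\subsection{The PICA model}

Fix a partition $\mathbf{I}=I_1\sqcup\cdots\sqcup I_m$ of $[d]$, and let $k_j=|I_j|$. Let $\VI\subseteq S^r(\RR^d)$ be the space of tensors whose entries vanish unless all indices lie in a single part. If the subvectors of $\sss$ indexed by the parts are mutually independent, then $\kappa_r(\sss)\in\VI$. This is the only consequence of independence that we use.

A tensor $T\in\VI$ is given by its \emph{blocks} $T_j\in S^r(\RR^{k_j})$, the restrictions to the parts $I_j$, and these can be chosen freely. By Lemma \ref{lem:generic}, all blocks of a generic $T\in\VI$ are irreducible. We say that $T$ has \emph{no null blocks} if $T_j\neq0$ for all $j$.

For a $d\times d$ matrix $Q$, we write $Q_{ij}$ for the block with rows in $I_i$ and columns in $I_j$. We say that $Q$ satisfies the \emph{rank condition} if each $Q_{ij}$ is zero or has full rank. Let $\PO=\PO(k_1,\ldots,k_m)$ be the set of orthogonal matrices with exactly one non-zero block in every block row and every block column. Such a block has orthonormal rows and columns, so it is square and orthogonal. In particular, $\PO$ is a group.

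\subsection{Block diagonal cumulant tensors}\label{sec:block}

We begin with the easy inclusion, which is \cite[Proposition 4.3]{GS}.

\begin{prop}\label{prop:easy}
If $T\in\VI$ and $Q\in\PO$, then $Q\bullet T\in\VI$.
\end{prop}

\begin{proof}
Suppose that $q_{a_1b_1}\cdots q_{a_rb_r}T_{b_1\ldots b_r}\neq0$. Then $b_1,\ldots,b_r$ lie in one part $I_j$. Hence $a_1,\ldots,a_r$ lie in the part $I_i$ for which $Q_{ij}\neq0$.
\end{proof}

The converse rests on the following identity.

\begin{lem}\label{lem:key}
Let $Q$ be orthogonal, and suppose that $T$ and $Q\bullet T$ lie in $\VI$. Then
$$Q_{ij}\,M\,Q_{lj}^\top=0\qquad\text{for all $i\neq l$ and every slice $M$ of $T_j$.}$$
\end{lem}

\begin{proof}
Write $M=T_j[\cc]$ with $\cc\in I_j^{r-2}$. Since $r\geq3$, the matrix $T[\cc]$ equals $M$ in block $(j,j)$ and vanishes elsewhere. Thus $Q_{ij}MQ_{lj}^\top$ is block $(i,l)$ of the left side of \eqref{eq:slice}. The right side is block diagonal, because every slice of $Q\bullet T$ is.
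\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let $r\geq3$, let $T\in\VI$, and let $Q$ be orthogonal. Assume one of the following.
\begin{enumerate}
\item[(a)] The blocks of $T$ are irreducible, as is the case for generic $T\in\VI$.
\item[(b)] $T$ has no null blocks, $k_1=\cdots=k_m$, and $Q$ satisfies the rank condition.
\end{enumerate}
Then $Q\bullet T\in\VI$ if and only if $Q\in\PO$.
\end{thm}

\begin{proof}
One direction is Proposition \ref{prop:easy}. For the other, suppose that $Q\bullet T\in\VI$. Fix $j$ and put $X_i=Q_{ij}^\top Q_{ij}$. Orthogonality and Lemma \ref{lem:key} give
$$\sum_i X_i=\Id,\qquad X_iMX_l=0\quad\text{for $i\neq l$ and every slice $M$ of $T_j$.}$$
Consequently $X_iM=X_iMX_i=MX_i$. Under (a), each $X_i$ is therefore scalar, and so it is zero or invertible. Under (b), it is zero or invertible by hypothesis.

Taking $M\neq0$ in $X_iMX_l=0$, we see that at most one $X_i$ is non-zero. Thus each block column of $Q$ has at most one non-zero block. Since $Q$ is invertible, none of its $m$ block rows vanishes, and so $Q\in\PO$.
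\end{proof}

Condition (a) can be checked by computing ranks. We illustrate it in the case that the theory of centers leaves out.

\begin{exmp}
A tensor $R\in S^3(\RR^2)$ has two slices. A non-scalar $2\times2$ matrix commutes only with polynomials in itself, so $R$ is irreducible exactly when its slices do not commute, that is, when
$$R_{111}R_{122}+R_{112}R_{222}\neq R_{112}^2+R_{122}^2.$$
The exceptional tensors of \cite[Example 4.1]{GS}, with their parameters read as coefficients of the cubic form, violate this inequality. For $\mathbf{I}=\{1,2\}\sqcup\{3\}$, the inequality and $T_{333}\neq0$ leave only the matrices in $\mathcal{P}_2O(2,1)$. Hence the further solutions suggested by the simulations in \cite[Example 4.2]{GS} do not occur among real orthogonal matrices for generic $T$.
\end{exmp}

\subsection{Tensors that are not generic}

Here we ask whether the equality of the sizes can be dropped from Theorem \ref{thm:main}(b). In general it cannot.

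\begin{exmp}\label{ex:swap}
Suppose that $k_j=\sum_{i\in L}k_i$ for a set $L$ with $|L|\geq2$, as for the sizes $(2,1,1)$. Let $Q$ be a permutation matrix that exchanges $I_j$ with $\bigcup_{i\in L}I_i$ and fixes the other indices. It satisfies the rank condition, but $Q\notin\PO$. If $T$ is diagonal with non-zero diagonal entries, then $T$ and $Q\bullet T$ both lie in $\VI$ and have no null blocks.

To realize this in the model, let $\sss$ consist of independent standardized exponential variables, and let $\yy=Q\sss$. Then $\yy$ and $\sss$ have the same law, so the mixing matrices $Q$ and $\Id$ cannot be told apart.
\end{exmp}

When neither tensor has null blocks, these are the only sizes that cause difficulty.

\begin{prop}\label{prop:sumfree}
Assume that no $k_j$ equals $\sum_{i\in L}k_i$ for a set $L$ with $|L|\geq2$. Let $Q$ be orthogonal and satisfy the rank condition. If $T$ and $U=Q\bullet T$ lie in $\VI$ and have no null blocks, then $Q\in\PO$.
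\end{prop}

\begin{proof}
We first show that an injective block $Q_{ij}$ is the only non-zero block in its column. Let $l\neq i$. By Lemma \ref{lem:key}, $T_j[\cc]\,Q_{lj}^\top=0$ for all $\cc\in I_j^{r-2}$. If $Q_{lj}$ were surjective, we could argue as follows. Block $(l,l)$ of \eqref{eq:slice} reads
$$0=\sum_{\bb\in I_l^{r-2}}q_{\bb\cc}\,U_l[\bb]\qquad\text{for all }\cc\in I_j^{r-2}.$$
The matrix $(q_{\bb\cc})$ is a Kronecker power of $Q_{lj}$, so its rows are independent, and we would get $U_l=0$. If $Q_{lj}$ were injective, Lemma \ref{lem:key} would give $T_j=0$. Both are excluded, so $Q_{lj}=0$. Applying this to $T=Q^\top\bullet U$ shows that a surjective block is the only non-zero block in its row.

Now suppose that the non-zero blocks in column $j$ are the $Q_{ij}$ with $i\in L$, where $|L|\geq2$. None is injective, so each is surjective and alone in its row, which gives $Q_{ij}Q_{ij}^\top=\Id$. Taking traces in $\sum_{i\in L}Q_{ij}^\top Q_{ij}=\Id$ yields $k_j=\sum_{i\in L}k_i$, a contradiction. Thus each block column has at most one non-zero block, and $Q\in\PO$ as before.
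\end{proof}

\subsection{Reflectionally invariant tensors}

Let $r=2n+2$ be even. We call a tensor \emph{reflectionally invariant} if every index occurs an even number of times in each of its non-zero entries. For $R\in S^r(\RR^k)$, put
$$\Delta(R)=\sum_{c_1,\ldots,c_n}R[c_1,c_1,\ldots,c_n,c_n].$$
Let $\PSP$ be the group of signed permutation matrices in $\PO$. The next statement is \cite[Theorem 5.10]{MZ} applied to each block, and we include a proof.

\begin{prop}\label{prop:refl}
Let $T\in\VI$ be reflectionally invariant, and assume that
\begin{equation}\label{eq:distinct}
\text{each matrix $\Delta(T_j)$ has distinct diagonal entries.}
\end{equation}
For $Q\in\PO$, the tensor $Q\bullet T$ is reflectionally invariant if and only if $Q\in\PSP$.
\end{prop}

\begin{proof}
Signed permutations clearly preserve reflectional invariance. Conversely, if $Q_{ij}\neq0$, then the $i$-th block of $Q\bullet T$ is $Q_{ij}\bullet T_j$. Since $Q_{ij}$ is orthogonal, $\Delta(Q_{ij}\bullet T_j)=Q_{ij}\Delta(T_j)Q_{ij}^\top$. The map $\Delta$ sends reflectionally invariant tensors to diagonal matrices. So the rows of $Q_{ij}$ are unit eigenvectors of the diagonal matrix $\Delta(T_j)$, and by \eqref{eq:distinct} they are signed coordinate vectors.
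\end{proof}

\begin{rmk}
For even $r$, the tensor in the proof of Lemma \ref{lem:generic} is reflectionally invariant. So is a diagonal tensor with distinct diagonal entries, which satisfies \eqref{eq:distinct}. Hence both irreducibility of the blocks and \eqref{eq:distinct} are generic \emph{within} the reflectionally invariant tensors in $\VI$.
\end{rmk}

\begin{rmk}
In \cite{GS}, condition \eqref{eq:distinct} is written with the marginal sums $R_{+\cdots+aa}$ in place of $\Delta(R)_{aa}$. The two agree for $r=4$. For higher orders we use the condition of \cite{MZ}, because the tensor of $\operatorname{Re}(x_1+\sqrt{-1}\,x_2)^6$ has the distinct marginal sums $-4$ and $4$ but is fixed by the rotation through $\pi/3$.
\end{rmk}

\section{Identifiability of Partitioned Independent Component Analysis}\label{sec:ident}

In this section, we return to the model $\yy=A\sss$. We assume that $A$ is invertible and that $\sss$ is centered, with identity covariance, finite $r$-th moments and $\kappa_r(\sss)\in\VI$. An invertible matrix $B$ is \emph{admissible} if $B^{-1}\yy$ has these properties too. Part (2) below is the setting of \cite[Theorem 4.3]{GS}.

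\begin{thm}\label{thm:ident}
Let $r\geq3$.
\begin{enumerate}
\item If the blocks of $\kappa_r(\sss)$ are irreducible, and in particular if $\kappa_r(\sss)$ is generic in $\VI$, then the admissible matrices are exactly the matrices $AP$ with $P\in\PO$.
\item Suppose that $\yy$ has identity covariance and that $\kappa_r(\yy)\in\VI$ has no null blocks. Then $A\in\PO$ in each of the following cases:
\begin{enumerate}
\item[(a)] the blocks of $\kappa_r(\yy)$ are irreducible, as they are generically;
\item[(b)] $A$ satisfies the rank condition and $k_1=\cdots=k_m$;
\item[(c)] $A$ satisfies the rank condition, $\kappa_r(\sss)$ has no null blocks, and the sizes are as in Proposition \ref{prop:sumfree}.
\end{enumerate}
In each case, any two mixing matrices satisfying the hypotheses differ by an element of $\PO$, so $A$ is identifiable up to this group.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), put $Q=B^{-1}A$. The vector $B^{-1}\yy=Q\sss$ has covariance $QQ^\top$ and cumulant $Q\bullet\kappa_r(\sss)$. By Theorem \ref{thm:main}(a), $B$ is admissible exactly when $Q\in\PO$.

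For (2), we have $AA^\top=\Id$ and $A^\top\bullet\kappa_r(\yy)=\kappa_r(\sss)\in\VI$. Apply Theorem \ref{thm:main} or Proposition \ref{prop:sumfree} with $T=\kappa_r(\yy)$ and $Q=A^\top$. Transposition preserves both the rank condition and the group $\PO$.
\end{proof}

Reflectional invariance reduces the remaining ambiguity to a finite group, as in \cite[Corollary 4.2]{GS}.

\begin{cor}
In any of the cases of Theorem \ref{thm:ident}(2), suppose that $r$ is even, that $\kappa_r(\sss)$ and $\kappa_r(\yy)$ are reflectionally invariant, and that $\kappa_r(\yy)$ satisfies \eqref{eq:distinct}. Then $A\in\PSP$, so $A$ is identifiable up to $\PSP$.
\end{cor}

\begin{proof}
Theorem \ref{thm:ident} gives $A^\top\in\PO$. Now apply Proposition \ref{prop:refl} with $T=\kappa_r(\yy)$ and $Q=A^\top$.
\end{proof}

\end{document}
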